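# A Short Proof of the Topology-aware Generalization Bounds for Decentralized SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the main results of Zhu et al. (2022) on decentralized stochastic gradient descent (D-SGD) with non-convex losses and $\alpha$-Hölder gradients. These are an $\mathcal O(N^{-1}+m^{-1}+\lambda^2)$ stability bound and the generalization bound derived from it, where $N$ is the sample size, $m$ is the number of workers and $1-\lambda$ is the spectral gap. We prove both in about a page, with explicit constants. A symmetry reduces their Gaussian hypothesis to two second-moment inequalities. From these, the generalization bound follows in one step, and without its $\lambda$ term. The stability bound follows from a scalar recursion, with an extra step-size term when $\alpha<1$. That term disappears under the original hypothesis, but only because exact normality is degenerate. An example shows that second moments alone cannot remove it.

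## 1 Introduction

In D-SGD, workers train a model without a server by combining local gradient steps with averaging over a graph (Nedić & Ozdaglar, 2009; Lian et al., 2017). Zhu et al. (2022) studied how this graph affects generalization. They compare two runs whose training sets differ in one example, and assume that the resulting weight differences are independent Gaussian vectors.

Their stability proof has several stages: a three-part expansion of the update, a chi-square computation, a case analysis on whether the replaced example is drawn, a self-bounding inequality for gradients, and a recursion that carries empirical risks. The generalization bound is then deduced from the stability bound. This suggests a question:

> **Question.** *How much of this argument do the two bounds need?*

Very little of it is needed. Our contributions are as follows.

- **Short proofs of both bounds.** Exchanging the replaced example with its replacement shows that the weight differences are centered. Independence then controls their average, which gives the generalization bound with no recursion (Theorem 3). For stability, only one worker holds the replaced example, and its whole contribution is $\mathcal O(1/m)$. Every other worker uses identical data in the two runs, so the triangle inequality suffices there (Theorem 1).

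- **A hypothesis that nontrivial runs satisfy.** As printed, the Gaussian hypothesis cannot hold (Remark 1), so the original statements are vacuously true. We therefore work under a weaker second-moment hypothesis. It yields the full generalization bound for every $\alpha$, and the full stability bound for $\alpha=1$, at all step sizes. For $\alpha<1$ it yields the stability bound up to a step-size term. Only the removal of that term uses the degeneracy, and Proposition 4 shows that the term is otherwise necessary.

The closest work is Zhu et al. (2022) itself, which contains the only earlier argument for these statements that we know of. We refer throughout to its revised arXiv version.

## 2 Related Work

The stability approach to generalization was developed by Bousquet & Elisseeff (2002) and Shalev-Shwartz et al. (2010), whose replace-one identity we use. Hardt et al. (2016) applied it to SGD. From them we take the coupling of two runs and the event that the replaced example has not yet been drawn.

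Lei & Ying (2020) introduced on-average model stability. Our passage from stability to generalization is the argument of their Theorem 2(b), in the Hölder form used by Zhu et al. (2022, Lemma 3). A term of order $\eta^{2/(1-\alpha)}$ already appears in Lei and Ying's bounds for convex losses. Bassily et al. (2020) proved related lower bounds for non-smooth SGD.

For D-SGD, Sun et al. (2021) gave bounds that depend on the topology, while Richards & Rebeschini (2020) and Le Bars et al. (2024) gave bounds that do not. The latter two papers propagate unsquared distances through the gossip matrix, and we borrow this device for large step sizes. Zeng & Lei (2025) removed Lipschitz and smoothness requirements using co-coercivity, and Wang et al. (2026) obtained high-probability bounds for Lipschitz smooth losses. These results rest on hypotheses different from those considered here.

## 3 Preliminaries

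**Supervised learning.** The training set $\mathcal S=\{z_1,\dots,z_N\}$ consists of i.i.d. draws from a distribution $\mathcal D$. A model $\mathbf w\in\mathbb R^d$ has loss $f(\mathbf w;z)$, and its empirical and population risks are
$$F_{\mathcal S}(\mathbf w)=\frac1N\sum_{i=1}^N f(\mathbf w;z_i),\qquad F(\mathbf w)=\mathbb E_{z\sim\mathcal D}f(\mathbf w;z).$$
Expected empirical risks are taken to be finite. All norms are Euclidean.

**Assumption 1 (Hölder gradient).** There are $\alpha\in[0,1]$ and $L>0$ such that each $f(\cdot;z)$ is non-negative and differentiable, with
$$\|\nabla f(\mathbf w;z)-\nabla f(\mathbf v;z)\|\le L\|\mathbf w-\mathbf v\|^\alpha\quad\text{for all }\mathbf w,\mathbf v.$$

**Distributed learning.** Worker $k\in\{1,\dots,m\}$ holds the examples $z_{k,1},\dots,z_{k,n}$, so $N=mn$. The gossip matrix $\mathbf P$ is symmetric, has non-negative entries, and has unit row sums. Let $\lambda\in[0,1]$ be its operator norm on the vectors whose entries sum to zero. The topology enters through
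$$\rho=\Big(1-\frac1m\Big)\lambda^2+\frac1m\ \ge\ \frac1m .$$

**Decentralized SGD.** Starting from $\mathbf w_k^{(1)}=0$, the workers update
$$\mathbf w_k^{(t+1)}=\sum_{l=1}^m \mathbf P_{k,l}\mathbf w_l^{(t)}-\eta_t\nabla f(\mathbf w_k^{(t)};z_{k,\zeta_t}).\tag{1}$$
Here $0<\eta_t\le\eta_0$, and the indices $\zeta_t$ are i.i.d. uniform on $\{1,\dots,n\}$ and independent of the data. The consensus model is $\overline{\mathbf w}^{(t)}=\frac1m\sum_k\mathbf w_k^{(t)}$.

## 4 Topology-aware Generalization Bounds of D-SGD

We state the stability bound, then the generalization bound, and then discuss their meaning. All proofs are in Appendix A.

### 4.1 Algorithmic Stability of D-SGD

**Definition 1 (Distributed on-average stability; Zhu et al., 2022).** For an index $i$, replace $z_i$ by an independent copy $\tilde z_i$ and rerun (1) with the same indices $\zeta_t$. Call the new iterates $\widetilde{\mathbf w}_k^{(t)}$. Suppressing the dependence on $i$, write
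$$\Delta_k^{(t)}=\mathbf w_k^{(t)}-\widetilde{\mathbf w}_k^{(t)},\qquad \overline\Delta^{(t)}=\frac1m\sum_{k=1}^m\Delta_k^{(t)}.$$
The stability at iteration $t$ is
$$D_t=\frac1{mN}\sum_{i=1}^N\sum_{k=1}^m\mathbb E\|\Delta_k^{(t)}\|^2,$$
where the expectation is over the data, the replacement and the indices.

The next two assumptions are imposed for every $i$ and every iterate of the run. The first is the hypothesis of Zhu et al.

**Assumption 2 (Gaussian differences).**

(a) The vectors $\Delta_k^{(t)}\sim\mathcal N(\mu_{t,k},\sigma_{t,k}^2I_d)$, $k=1,\dots,m$, are independent, with $\sigma_{t,k}^2\le\sigma^2$ and $\|\mu_{t,k}\|^2\le d\mu^2$.

(b) The means satisfy $\|\mu_{t,k}\|^2\ge d\mu_0^2\ge 1/m$.

**Assumption 3 (Second moments).** For all $k$,
$$\mathbb E\|\Delta_k^{(t)}\|^2\le V,\qquad \mathbb E\|\overline\Delta^{(t)}\|^2\le V/m .$$

Assumption 2(a) implies Assumption 3 with $V=d\sigma^2$, by the symmetry argument in Lemma A.1(i).

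**Theorem 1 (Stability).** *Let $C=2\eta_0L(1-1/N)$. Set $\theta=0$ if $\alpha=1$, and $\theta=(3\eta_0L)^{2/(1-\alpha)}$ if $\alpha<1$.*

*(i) Under Assumptions 1 and 3,*
$$D_{t+1}\le\max\Big\{7V\rho\sum_{\tau=1}^tC^{t-\tau},\ \theta\Big\}.$$

*(ii) Under Assumptions 1 and 2, for every $\alpha\in[0,1]$,*
$$D_{t+1}\le 7d\sigma^2\Big[\Big(1-\frac1m\Big)\lambda^2+\frac1m\Big]\sum_{\tau=1}^tC^{t-\tau}.$$
*Assumption 2(b) is not needed when $n\ge2$.*

Summing the geometric series gives the form for a fixed learning rate.

**Corollary 2 (Stability with $\eta_t\equiv\eta$).** *In Theorem 1(ii), if $\eta_t\equiv\eta\le\frac1{2L}(1-\frac2m)$, then*
$$D_{t+1}\le\frac{7d\sigma^2\rho}{1-2\eta L(1-1/N)}.$$

**Comparison with existing results.** Under Assumptions 1 and 2, Theorem 1 of Zhu et al. asserts that
$$D_{t+1}\le\sum_{\tau=0}^tC^{t-\tau}\big\{\mathcal O(\rho)+\mathcal O(\eta_\tau^2r_\tau/N)\big\}.\tag{2}$$
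Here $r_\tau\ge0$ is an average of powers of empirical risks, and their constant in $\mathcal O(\rho)$ is at least $d(\sigma^2+\mu^2)$. Theorem 1(ii) gives (2) with the same $C$ and without the second term. Corollary 2 likewise implies their Corollary 2.

We also avoid two faulty steps of the original argument. Its estimate of the gossip term fails for equal nonzero means. Its use of concavity, in the form $\sum_kx_k^\alpha\le(\sum_kx_k)^\alpha$, omits a factor $m^{1-\alpha}$.

**Remark 1 (Exact normality is degenerate).** Lemma A.1 shows that the means vanish, so Assumption 2(b) fails at every iteration. Even without (b), normality forces the differences to vanish when $n\ge2$. We use these facts only to remove $\theta$ in Theorem 1(ii).

**Remark 2 (Assumption 3 is not degenerate).** Take $f(\mathbf w;z)=\frac12\|\mathbf w-z\|^2$, data in a set of diameter $B$, and $\eta_t\le\min_k\mathbf P_{k,k}$. Each step multiplies the differences by $\mathbf P-\eta_tI$, a non-negative matrix with row and column sums $1-\eta_t$. It then adds a vector of norm at most $\eta_tB$ at one worker. By induction, $\|\Delta_k^{(t)}\|\le B$ and $\|\overline\Delta^{(t)}\|\le B/m$. Thus Assumption 3 holds with $V=B^2$, uniformly in $m$, $n$ and $t$.

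### 4.2 Generalization Bounds of D-SGD

Let $\phi_{\mathcal S}=\frac1{2N}\sum_{i=1}^N\mathbb E\|\nabla f(\overline{\mathbf w}^{(t)};z_i)\|^2$.

**Theorem 3 (Generalization in expectation).** *Under Assumptions 1 and 3, for every $\alpha\in[0,1]$ and all step sizes,*
$$\mathbb E\big[F(\overline{\mathbf w}^{(t)})-F_{\mathcal S}(\overline{\mathbf w}^{(t)})\big]\le\frac L{1+\alpha}\Big(\frac Vm\Big)^{\frac{1+\alpha}2}+\frac V{2m}+\phi_{\mathcal S}.$$
*In particular, this holds under Assumptions 1 and 2(a) with $V=d\sigma^2$.*

Theorem 4 of Zhu et al. bounds the same quantity by
$$L_{\alpha,2}\,\mathcal O\Big((\epsilon_{\mathcal S}/N)^{\frac{1+\alpha}2}+\rho^{\frac{1+\alpha}2}\Big)+\phi_{\mathcal S},\tag{3}$$
where $\epsilon_{\mathcal S}$ is an upper bound on the $r_\tau$ and $L_{\alpha,2}\ge\frac L{1+\alpha}+\frac12$. The bound in Theorem 3 is at most
$$\Big(\frac L{1+\alpha}+\frac12\Big)\max\big\{V,V^{\frac{1+\alpha}2}\big\}\,m^{-\frac{1+\alpha}2}+\phi_{\mathcal S}.$$
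Since $1/m\le\rho$, this implies (3).

### 4.3 Implications

**Communication topology and generalization.** The spectral gap does not appear in Theorem 3. Once the workers' differences are assumed independent, their average is stable on every graph. The $\lambda$ term in (3) arises from bounding $\mathbb E\|\overline\Delta^{(t)}\|^2$ by $D_t$, which discards the cancellation between workers. So (3) does not by itself rank topologies, although the graph can still affect $V$ and $\phi_{\mathcal S}$.

**The cost of non-smoothness.** The term $\theta$ in Theorem 1(i) is sharp up to a factor depending only on $\alpha$.

**Proposition 4.** *Fix $\alpha\in[0,1)$ and $\eta,L>0$, and put $V=(\eta L/3)^{2/(1-\alpha)}$. Let $m$ be a multiple of $4$, and take $d=n=1$, $\mathbf P_{k,l}=1/m$ and $\eta_t\equiv\eta$. There are a loss, a data distribution and a run of $T$ steps that satisfy Assumptions 1 and 3, such that all losses at the iterates are at most $V/\eta$ and*
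$$D_{T+1}\ge V/2304 .$$

In this example $\lambda=0$, so for $\eta L\le1/4$ the right side of (2) is $\mathcal O(1/m)$. The left side does not tend to zero. Hence, for $\alpha<1$, (2) cannot be deduced from Assumptions 1 and 3 alone. Proposition 4 is not used in the proof of either theorem.

## 5 Future Work

Assumption 3, like the Gaussian hypothesis it weakens, is a condition on the trajectories. Which non-convex losses satisfy it with $V$ independent of $m$ and $t$? How does the best $V$ depend on the graph?

## 6 Conclusion

The generalization bound of Zhu et al. follows from a symmetry and a first-order expansion. Their stability bound follows by setting one worker aside and applying the triangle inequality to the rest. Both arguments need only second moments. The one exception is the non-smooth stability bound, which acquires an unavoidable step-size term once the degenerate Gaussian hypothesis is weakened to second moments.

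## A Proof

### A.1 Technical lemma

**Lemma A.1.** *Suppose Assumption 2(a) holds.*

*(i) Every $\mu_{t,k}$ is zero, and Assumption 3 holds with $V=d\sigma^2$.*

*(ii) If $n\ge2$, then every $\Delta_k^{(t)}$ is zero almost surely.*

*Proof.* (i) Exchanging $z_i$ and $\tilde z_i$ preserves the joint law of the data and indices, and turns $\Delta_k^{(t)}$ into $-\Delta_k^{(t)}$. Hence $\mu_{t,k}=0$ and $\mathbb E\|\Delta_k^{(t)}\|^2\le d\sigma^2$. By independence,
$$\mathbb E\|\overline\Delta^{(t)}\|^2=\frac1{m^2}\sum_k\mathbb E\|\Delta_k^{(t)}\|^2\le \frac{d\sigma^2}m .$$

(ii) With probability $(1-1/n)^{t-1}>0$, the replaced example is not drawn before iteration $t$, and then $\Delta_k^{(t)}=0$. A normal law with an atom at $0$ is the point mass at $0$. ∎

The proof of (ii) also applies if normality is understood conditionally on the data.

### A.2 Algorithmic stability of D-SGD

***Proof of Theorem 1.*** (i) Fix $i$, and let $j$ be the worker holding $z_i$. Put $x=\eta_0L$ and
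$$a_k^{(t)}=\big(\mathbb E\|\Delta_k^{(t)}\|^2\big)^{1/2},\qquad u_k^{(t)}=\Big(\mathbb E\Big\|\sum_l\mathbf P_{k,l}\Delta_l^{(t)}\Big\|^2\Big)^{1/2},\qquad Q_t=\frac1m\sum_k\big(a_k^{(t)}\big)^2 .$$
Since $D_t$ is the average of $Q_t$ over $i$, it suffices to bound $Q_{t+1}$. Note that $Q_1=0$.

The matrix $\mathbf P$ fixes the average over workers and multiplies the norm of the orthogonal part by at most $\lambda$. Hence
$$\frac1m\sum_k\big(u_k^{(t)}\big)^2\le\lambda^2Q_t+(1-\lambda^2)\,\mathbb E\|\overline\Delta^{(t)}\|^2\le V\rho .\tag{4}$$

For worker $j$ we simply use Assumption 3. Every other worker draws the same example in both runs, so Assumption 1 and the inequalities of Minkowski and Jensen apply to (1). This gives
$$a_j^{(t+1)}\le\sqrt V,\qquad a_k^{(t+1)}\le u_k^{(t)}+x\big(a_k^{(t)}\big)^\alpha\quad(k\ne j).\tag{5}$$

Square (5) using $(u+v)^2\le5u^2+\frac54v^2$, and average over $k$. By (4), the bound $V/m\le V\rho$ and the concavity of $y\mapsto y^\alpha$,
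$$Q_{t+1}\le6V\rho+\tfrac54x^2Q_t^\alpha .\tag{6}$$

*Case $\alpha<1$.* Let $M=\max\{7V\rho,\theta\}$, so that $9x^2\le M^{1-\alpha}$. If $Q_t\le M$, then (6) gives $Q_{t+1}\le\frac67M+\frac5{36}M\le M$. By induction $Q_{t+1}\le M$, which implies the claim.

*Case $\alpha=1$.* If $m\le7$, then $Q_{t+1}\le V\le7V\rho$. So assume $m\ge8$, which gives $C\ge\frac74x$.

If $x\le\frac43$, then (6) yields $Q_{t+1}\le6V\rho+CQ_t$, and iterating proves the claim.

If $x>\frac43$, then $1+x\le C$, and we sum (5) without squaring. Since $u_k^{(t)}\le\sum_l\mathbf P_{k,l}a_l^{(t)}$ and the columns of $\mathbf P$ sum to one,
$$\sum_ka_k^{(t+1)}\le\sqrt V+C\sum_ka_k^{(t)}.$$
Iterating, and using $a_k^{(t+1)}\le\sqrt V$, we obtain
$$Q_{t+1}\le\frac{\sqrt V}m\sum_ka_k^{(t+1)}\le\frac Vm\sum_{\tau=1}^tC^{t-\tau}\le V\rho\sum_{\tau=1}^tC^{t-\tau}.$$

(ii) For $\alpha=1$, combine part (i) with Lemma A.1(i). For $\alpha<1$ and $n\ge2$, Lemma A.1(ii) gives $D_{t+1}=0$. In the remaining case $n=1$, Assumption 2(b) contradicts Lemma A.1(i), so there is nothing to prove. ∎

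### A.3 Generalization of D-SGD

***Proof of Theorem 3.*** Write $\mathbf w=\overline{\mathbf w}^{(t)}$, and let $\mathbf v_i$ be the consensus model obtained after replacing $z_i$. Integrating Assumption 1 along the segment from $\mathbf w$ to $\mathbf v_i$ gives
$$f(\mathbf v_i;z_i)\le f(\mathbf w;z_i)+\langle\nabla f(\mathbf w;z_i),\mathbf v_i-\mathbf w\rangle+\frac L{1+\alpha}\|\mathbf v_i-\mathbf w\|^{1+\alpha}.$$
The inner product is at most $\frac12\|\nabla f(\mathbf w;z_i)\|^2+\frac12\|\mathbf v_i-\mathbf w\|^2$.

The model $\mathbf v_i$ is independent of $z_i$ and has the same law as $\mathbf w$, so the left side has expectation $\mathbb EF(\mathbf w)$. Assumption 3 gives $\mathbb E\|\mathbf v_i-\mathbf w\|^2\le V/m$, and Jensen's inequality then gives $\mathbb E\|\mathbf v_i-\mathbf w\|^{1+\alpha}\le(V/m)^{(1+\alpha)/2}$. Taking expectations and averaging over $i$ proves the theorem. ∎

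### A.4 Implications

***Proof of Proposition 4.*** The loss below lets every worker detect a parity of the whole sample, and then amplifies it.

*The loss.* Let the data be uniform on $\{-1,1\}$. For an integer $T\ge3$, put
$$R=\frac{\sqrt V}2,\qquad\delta=\frac{R}{3\cdot2^T},\qquad\omega=\frac{\pi m}{2\delta}.$$
Let $\kappa(w)=\max\{-R,\min\{w,R\}\}$, and define
$$\eta f(w;z)=2\int_0^w\kappa(v)\,dv+\frac\delta\omega(1-z\sin\omega w)\ \ge0 .$$
Then $\eta f'(w;z)=2\kappa(w)-\delta z\cos\omega w$.

A function with Lipschitz constant $\ell$ and oscillation $h$ has $\alpha$-Hölder constant at most $\ell^\alpha h^{1-\alpha}$. The Hölder constant of $\eta f'$ is therefore at most
$$2(2R)^{1-\alpha}+(\pi m/2)^\alpha(2\delta)^{1-\alpha}.$$
The first term equals $2\eta L/3$. Since $\alpha<1$, we can choose $T$ so large that the second is at most $\eta L/3$. Assumption 1 then holds.

*The iterates.* Let $s=\frac1m\sum_kz_k$. The integer $ms$ is even, so $\varepsilon=(-1)^{ms/2}$ is a sign. We claim that for $t\le T+1$,
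$$w_k^{(t)}=\delta\big[c_ts+b_t(z_k-s)\big],\tag{7}$$
where the integers $c_t,b_t$ are defined by $c_1=b_1=0$ and
$$c_{t+1}=-c_t+e_t,\qquad b_{t+1}=-2b_t+e_t,\qquad e_t=\varepsilon^{c_t-b_t}.$$

The claim holds at $t=1$. Suppose it holds at $t$. Since $|c_t|\le t-1$ and $|b_t|\le2^{t-1}$, we have $|w_k^{(t)}|\le R$, so $\kappa(w_k^{(t)})=w_k^{(t)}$. Since $4$ divides $m$, we also have $\cos\omega w_k^{(t)}=e_t$. Substituting into (1) gives (7) at $t+1$.

Moreover, $c_{t+1}-b_{t+1}\equiv c_t\equiv t-1\pmod 2$. Thus $e_1=1$, and $e_t=\varepsilon^t$ for $t\ge2$.

*The moment conditions.* Both runs stay in $[-R,R]$. Hence $|\Delta_k^{(t)}|^2\le V$, and $\eta f\le R^2+2\delta/\omega\le V$ at all iterates. Also $|\overline w^{(t)}|\le\delta T|s|\le R|s|$ and $\mathbb Es^2=1/m$, so $\mathbb E|\overline\Delta^{(t)}|^2\le4R^2/m=V/m$. This is Assumption 3.

*The lower bound.* Replace $z_j$. The event $\tilde z_j=-z_j$ has probability $\frac12$ and is independent of the other examples. On this event $\varepsilon$ changes sign. In
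$$b_{T+1}=\sum_{\tau=1}^T(-2)^{T-\tau}e_\tau,$$
exactly the terms with odd $\tau\ge3$ then change, all in the same direction. So $b_{T+1}$ changes by at least $2^{T-2}$.

By (7), on this event $\Delta_k^{(T+1)}=\gamma+\beta z_k$ for all $k\ne j$, where $\gamma$ and $\beta$ do not depend on $k$ and $|\beta|\ge2^{T-2}\delta=R/12$. Writing $\bar z$ for the mean of the $z_k$ with $k\ne j$, we get
$$\sum_{k\ne j}\big|\Delta_k^{(T+1)}\big|^2\ge\frac{R^2}{144}\sum_{k\ne j}(z_k-\bar z)^2 .$$
The last sum has expectation $m-2$. Since $m\ge4$,
$$D_{T+1}\ge\frac12\cdot\frac{R^2}{144}\cdot\frac{m-2}m\ge\frac V{2304}.\qquad∎$$
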